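# HAL-MLE Log-Splines Density Estimation without Positivity: Exact Rates and a Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The Highly Adaptive Lasso maximum likelihood estimator (HAL-MLE) of Hou et al. (2026) fits a log-spline of order $k$, with knots at the observations, under a bound on its variation norm. Its rate $n^{-(k+1)/(2k+3)}$ is derived for log-densities of finite variation norm, which keeps the density away from zero. We determine how much of this rate survives without that restriction. The order $k$ is fixed, and all bounds hold in probability.

(i) At the density $6x(1-x)$, the Hellinger and uniform errors are at least of order $n^{-1/3}$, for every $k\ge0$ and simultaneously for all values of the bound.

(ii) Let $k\ge1$, and let the density be smooth and positive apart from finitely many jumps, power-type zeros or poles, the worst of which behaves like $|x-z|^{\alpha-1}$. Under the best tuning, the squared Hellinger error has exact order $n^{-(2k+2)/(2k+3+2k/\alpha)}$.

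(iii) For $k\ge1$, on a sufficiently large Hölder ball of densities of smoothness $s$, the worst-case squared Hellinger error under the best tuning has exact order $n^{-r}$, where $1/r=\max\{3/2,\ 1+1/s+1/(2k+2)\}$. This is always polynomially slower than the attainable rate $n^{-s/(s+1)}$. In contrast, the same estimator attains the minimax rate for $s\le k+1$ when the density is bounded away from zero.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $p_0$ on $[0,1]$. A standard way to estimate $p_0$ is to model its logarithm by a spline (Silverman, 1982; Stone, 1990; Kooperberg and Stone, 1992). Total variation (TV) penalties make spline regression locally adaptive (Mammen and van de Geer, 1997). They were applied to log-densities by Koenker and Mizera (2007), Bassett and Sharpnack (2019) and Bak et al. (2021).

Hou et al. (2026) study the HAL version of this method. Their Theorem 4.1 bounds the Kullback–Leibler (KL) loss by $O_P(n^{-(2k+2)/(2k+3)})$ when the $k$-th derivative of $\log p_0$ has bounded variation, so the rate improves with $k$. They note that positivity of $p_0$ is automatic in their model. The model therefore omits densities as simple as $6x(1-x)$. One might hope to recover such densities by letting the variation bound grow, as cross-validation is free to do.

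We show that no choice of the bound recovers the rate, and we compute the exact price. At $6x(1-x)$, no fixed order beats the Hellinger rate $n^{-1/3}$. On large Hölder balls, every order $k\ge1$ is polynomially suboptimal, whatever the smoothness. The lower bounds hold along the whole solution path, so they cover cross-validation, undersmoothing, and an oracle that knows $p_0$. The matching upper bounds use only the observations as knots, even if $p_0$ vanishes on intervals.

Two lines of earlier work are closest. Birgé (1986) showed that Hellinger rates over smoothness classes deteriorate when densities may be small. That loss affects every estimator, whereas ours is a further loss caused by the variation constraint. Second, the log-concave MLE has squared Hellinger error $O_P(n^{-4/5})$ without positivity or tuning (Doss and Wellner, 2016; Kim and Samworth, 2016). The preprint *Nearly Log-Concave Density Estimation* (2026) points out that a global TV bound on $(\log p)'$ excludes natural log-concave densities, and works with a class that includes them. Our example is log-concave, and shows that such an exclusion can cost a power of $n$. We know of no earlier lower bound of this kind for TV-regularized log-splines.

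Section 2 defines the estimator and the classes of densities. Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendices A–E.

## 2 HAL Density Estimation

### 2.1 The Estimator

Fix an integer $k\ge0$. For a function $f$ on $[0,1]$, write

$$
p_f=\frac{e^f}{\int_0^1e^f},\qquad 
\|f\|_v=\sum_{i=1}^k\frac{|f^{(i)}(0)|}{i!}+\frac{\mathrm{TV}(f^{(k)})}{k!}.
$$

The basis functions $\phi_j$ are $x,\dots,x^k$ and $(x-X_i)_+^k$ for $1\le i\le n$, where $(x-t)_+^0=1\{x\ge t\}$. The intercept is omitted because it cancels in $p_f$. For $f_\beta=\sum_j\beta_j\phi_j$ we have $\|f_\beta\|_v=\|\beta\|_1$. With $P_n$ the empirical measure, the HAL-MLE is

$$
\hat p_M=p_{f_{\hat\beta(M)}},\qquad 
\hat\beta(M)=\arg\max_{\|\beta\|_1\le M}P_n\log p_{f_\beta}.
$$

Every solution of the Lagrangian form of the problem equals $\hat p_M$ for some $M$.

Our main loss is $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Since $\mathrm{KL}(p_0,p)\ge H^2(p_0,p)$, all lower bounds for $H^2$ also hold for the KL loss. We abbreviate "with probability tending to one" to whp.

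### 2.2 Densities without Positivity

**Definition 2.1 (Singularity Index).** Suppose that

$$
p_0(x)=e^{g(x)}\prod_{z\in Z}|x-z|^{\alpha_z-1},
$$

where $Z\subset[0,1]$ is finite and nonempty, each $\alpha_z>0$, and $g$ has a $C^{k+1}$ extension to the closure of each component of $[0,1]\setminus Z$. The value $\alpha_z=1$ is allowed only at an interior point where $g$ jumps. We then say that $p_0$ has singularity index $\alpha=\min_z\alpha_z$.

Thus $\alpha_z>1$ gives a zero, $\alpha_z=1$ a jump, and $\alpha_z<1$ a pole. The $\mathrm{Beta}(a,b)$ density with $a,b\ne1$ has index $\min(a,b)$.

**Definition 2.2 (Hölder Ball).** Let $s>0$ and $d=\lceil s\rceil-1$. The norm $\|p\|_{C^s}$ is the maximum of $\|p^{(j)}\|_\infty$, $0\le j\le d$, and the $(s-d)$-Hölder constant of $p^{(d)}$. We write $\Sigma(s,L)$ for the set of densities on $[0,1]$ with $\|p\|_{C^s}\le L$.

## 3 Theoretical Properties of HAL-MLE without Positivity

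### 3.1 A Cube-Root Barrier

**Theorem 3.1 (Lower Bound at a Parabola).** Let $p_0(x)=6x(1-x)$. For each $k\ge0$ there is $c>0$ such that, whp, for all $M\ge0$,

$$
H(\hat p_M,p_0)\ge cn^{-1/3},\qquad 
\|\hat p_M-p_0\|_\infty\ge cn^{-1/3},\qquad 
\|\hat p_M-p_0\|_2\ge cn^{-\frac{3k+3}{8k+7}} .
$$

**Remark 3.1.** The first two bounds persist if $k$ is selected from a fixed finite set, such as the set $\{0,1,2\}$ used by Hou et al. For $k\ge2$, the $L^2$ error is polynomially larger than $n^{-2/5}$, which is the rate in their model for $k=1$.

### 3.2 Exact Rate at Zeros, Jumps and Poles

**Theorem 3.2 (Exact Rate at a Fixed Density).** Let $k\ge1$, let $p_0$ have singularity index $\alpha$, and put

$$
r=\frac{2k+2}{2k+3+2k/\alpha}.
$$

There are constants $c,C>0$ such that, whp,

$$
cn^{-r}\le\inf_{M\ge0}H^2(\hat p_M,p_0)\le Cn^{-r}.
$$

The upper bound is attained at a deterministic $M\asymp n^{rk/\alpha}$.

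We can write $1/r=1+1/\alpha+(1-2/\alpha)/(2k+2)$. Raising the order therefore hurts when $\alpha<2$, has no effect when $\alpha=2$, and helps when $\alpha>2$. In the last case $r$ stays below $\alpha/(\alpha+1)$. The table lists some values of $r$.

| Density | $\alpha$ | $k=1$ | $k=2$ | Limit of $r$ as $k\to\infty$ |
|---|---|---|---|---|
| $\mathrm{Beta}(1/2,1/2)$ | $1/2$ | $4/9$ | $2/5$ | $1/3$ |
| Positive step density | $1$ | $4/7$ | $6/11$ | $1/2$ |
| $\mathrm{Beta}(2,2)$ | $2$ | $2/3$ | $2/3$ | $2/3$ |
| $\mathrm{Beta}(3,3)$ | $3$ | $12/17$ | $18/25$ | $3/4$ |
| Bound in the model of Hou et al. | – | $4/5$ | $6/7$ | $1$ |

### 3.3 Exact Rate over Hölder Balls

A Hölder density may have infinitely many zeros, or vanish on intervals. The next theorem places no condition on its zero set.

**Theorem 3.3 (Exact Worst-Case Rate).** Let $k\ge1$ and $s>0$, and define $r$ by

$$
\frac1r=\max\Bigl\{\frac32,\ 1+\frac1s+\frac1{2k+2}\Bigr\}.
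$$

1. For each $L\ge1$ there are a constant $C$ and deterministic bounds $M(n)$ such that
$$
\sup_{p_0\in\Sigma(s,L)}\Pr\bigl\{H^2(\hat p_{M(n)},p_0)>Cn^{-r}\bigr\}\to0 .
$$
2. If $L$ exceeds a constant depending only on $s$, there is $c>0$ such that
$$
\sup_{p_0\in\Sigma(s,L)}\Pr\Bigl\{\inf_{M\ge0}H^2(\hat p_M,p_0)\ge cn^{-r}\Bigr\}\to1 .
$$

Smoothness beyond $s=2+2/k$ thus brings no gain in the worst case. The following comparisons show that the loss comes from the combination of this estimator with small densities. The first is classical.

**Proposition 3.1 (Benchmarks).**

1. Some estimator has $H^2=O_P(n^{-s/(s+1)})$ uniformly over $\Sigma(s,L)$.
2. If $k\ge1$ and $s\le k+1$, the HAL-MLE with suitable deterministic bounds has $H^2=O_P(n^{-2s/(2s+1)})$ uniformly over $\{p_0\in\Sigma(s,L):p_0\ge1/L\}$.

The second rate is the usual minimax rate for positive Hölder densities. The exponent in Theorem 3.3 is strictly below $s/(s+1)$ for every $s$ and $k$.

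### 3.4 Reweighting the Variation Norm

For Beta densities, the loss can be removed without changing the link function or the knots. Put $\omega(t)=t(1-t)+1/n$ and

$$
\|f\|_\omega=\sum_{i=1}^k|f^{(i)}(1/2)|+\int_0^1\omega(t)^k\,|df^{(k)}(t)| .
$$

**Proposition 3.2 (Weighted HAL-MLE).** Let $k\ge1$ and let $p_0$ be a $\mathrm{Beta}(a,b)$ density with $a,b>1$. If $B$ is a large enough constant, the MLE over $\{p_{f_\beta}:\|f_\beta\|_\omega\le B\log n\}$ has

$$
H^2=O_P\bigl(n^{-(2k+2)/(2k+3)}\log^2n\bigr).
$$

### 3.5 Outline of the Proofs

Following $\log p_0$ to within distance $w$ of a singularity takes variation norm of order $w^{-k}$, and leaves a squared error of order $w^\alpha$. Small bounds therefore cause bias.

For large bounds, we show that the profile likelihood is nearly flat in $M$. Its slope controls the largest empirical score, so the fit nearly solves every score equation. It must then reproduce sampling noise in the region where $p_0$ is of order one. The two effects give the lower bounds.

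The main work for Theorem 3.3 is an approximation result, Lemma E.1. For $s\le2+2/k$, every density in $\Sigma(s,L)$ has a majorant with excess mass $O(\varepsilon)$ whose logarithm has variation norm $O(\varepsilon^{-(k+1)/s})$. The majorant is locally constant wherever observations are too sparse to supply knots.

## 4 Discussion

The densities in our lower bounds lie outside the model of Hou et al., so the results do not contradict their Theorem 4.1. They show that its rate does not extend from smooth log-densities to smooth densities, and they identify the Hellinger rate that replaces it.

Our upper bounds use values of $M$ that depend on the density or the class. We do not prove that likelihood cross-validation attains them, or that they hold in KL loss. We do not claim that the $L^2$ and uniform bounds in Theorem 3.1 are sharp. Orders that grow with $n$, and unpenalized refitting on the selected knots, are not covered.

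## References

- Bak, K.-Y., Jhong, J.-H., Lee, J., Shin, J.-K. and Koo, J.-Y. (2021). Penalized logspline density estimation using total variation penalty. *Comput. Statist. Data Anal.* 153.
- Bassett, R. and Sharpnack, J. (2019). Fused density estimation: theory and methods. *J. R. Stat. Soc. B* 81.
- Birgé, L. (1986). On estimating a density using Hellinger distance and some other strange facts. *Probab. Theory Related Fields* 71.
- Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.
- Colombini, F., Jannelli, E. and Spagnolo, S. (1983). Well-posedness in the Gevrey classes of the Cauchy problem for a non-strictly hyperbolic equation with coefficients depending on time. *Ann. Scuola Norm. Sup. Pisa* 10.
- Doss, C. R. and Wellner, J. A. (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. *Ann. Statist.* 44.
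- Fefferman, C. and Phong, D. H. (1978). On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA* 75.
- Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: Univariate). arXiv:2602.16259.
- Kim, A. K. H. and Samworth, R. J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.
- Koenker, R. and Mizera, I. (2007). Density estimation by total variation regularization. In *Advances in Statistical Modeling and Inference*. World Scientific.
- Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Kooperberg, C. and Stone, C. J. (1992). Logspline density estimation for censored data. *J. Comput. Graph. Statist.* 1.
- Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.
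- *Nearly Log-Concave Density Estimation* (2026). arXiv:2612.34126.
- Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* 10.
- Stone, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.* 18.
- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* 23.

## Appendix A. Notation and Preliminaries

Write $m=k+1$. Positive constants $c,C$ may change from line to line. They depend only on $k$ and on the fixed density or class under consideration. In Lemma B.2 and Appendix C, the density $p_0$ may vary with $n$, provided that the hypotheses hold with fixed constants. This gives uniformity over classes. The laws with densities $p_0$ and $\hat p_M$ are $P_0$ and $\hat P_M$. We use $\|p-q\|_1\le2H(p,q)$ and $(\sqrt a-\sqrt b)^2\le|a-b|$.

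Let $N(t,\mathcal F)$ be the covering number in supremum norm. Birman and Solomjak (1967) give, for $k\ge1$,

$$
\log N\bigl(t,\{f:f(0)=0,\ \|f\|_v\le M\}\bigr)\le C(M/t)^{1/m}. \tag{A.1}
$$

Kolmogorov and Tikhomirov (1959) give $\log N(t,\Sigma(s,L))\le Ct^{-1/s}$.

Suppose that $\|g\|_{C^s}\le C$ and $0<\ell\le1$. Extending $g$ to the line and convolving with a smooth higher-order kernel of bandwidth $\ell$ gives a smooth $g_\ell$ with

$$
\|g_\ell-g\|_\infty\le C\ell^s,\qquad \|g_\ell\|_{C^s}\le C,\qquad \|g_\ell^{(j)}\|_\infty\le C\ell^{s-j}\quad(s\le j\le m). \tag{A.2}
$$

**Lemma A.1 (Profiles That Cannot Be Approximated).** Let $\varphi\ge0$ be integrable on a compact interval $J$, with $\int_J\varphi>0$. Suppose that $\varphi$ is not almost everywhere equal to a positive continuous function on $J$. If $k\ge1$ and $B<\infty$, or if $k=0$ and $B=0$, then

$$
\inf\Bigl\{\int_J(e^{g/2}-\sqrt\varphi)^2:\ \mathrm{TV}(g^{(k)})\le B\Bigr\}>0 .
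$$

*Proof.* Otherwise there is a sequence in the class with $e^{g_i}\to\varphi$ almost everywhere. By Taylor's formula, $g_i=\pi_i+\rho_i$, where $\pi_i$ is a polynomial of degree at most $k$ and the $\rho_i$ are uniformly bounded and uniformly Lipschitz. Since $\varphi>0$ on a set of positive measure, the $\pi_i$ are bounded at $k+1$ distinct points. Their coefficients are therefore bounded. A subsequence of $g_i$ then converges uniformly to a continuous $g$, and $\varphi=e^g$ almost everywhere. This is a contradiction. $\square$

## Appendix B. Score Equation Analysis

Define the largest empirical score and the profile log-likelihood ratio by

$$
\lambda_M=\max_j|(P_n-\hat P_M)\phi_j|,\qquad \Lambda(M)=P_n\log(\hat p_M/p_0).
$$

**Lemma B.1 (Scores and the Profile Likelihood).** If $\hat\beta_j(M)\ne0$, then $|(P_n-\hat P_M)\phi_j|=\lambda_M$. Moreover, for $M\ge2M'>0$,

$$
\lambda_M\le\frac{\Lambda(2M')-\Lambda(M')}{M'} .
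$$

*Proof.* The log-likelihood is concave in $\beta$, with gradient $G=(P_n-\hat P_M)\phi$ at $\hat\beta(M)$. By optimality, $\hat\beta(M)$ maximizes $G^\top\beta$ over the $\ell_1$ ball, so $G^\top\hat\beta(M)=M\lambda_M$. This gives the first claim. Concavity also gives

$$
\Lambda(M')\le\Lambda(M)+G^\top\{\hat\beta(M')-\hat\beta(M)\}\le\Lambda(M)-\lambda_M(M-M').
$$

Finally, $\Lambda$ is concave, so its average slope on $[M',M]$ is at most its average slope on $[M',2M']$. $\square$

**Lemma B.2 (Small Scores Force Noise into the Fit).** Let $k\ge0$, and let $p_0$ lie between two positive constants on a fixed interval. Suppose that $h\to0$ and $h\ge n^{-1+a}$ for some $a>0$. Then, whp, for all $M\ge0$,

$$
\|\hat p_M-p_0\|_1\ge c(nh)^{-1/2}-C\lambda_Mh^{-m}.
$$

The constants do not depend on the sequence $h$.

*Proof.* Inside the interval, place a number of order $1/h$ of B-splines $B_j$ of degree $k$, with knot spacing $h$ and with supports at mutual distance at least $h$. Use the usual normalization, for which $0\le B_j\le1$.

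The variable $Y_j=(P_n-P_0)B_j$ satisfies $EY_j^2\asymp h/n$ and $EY_j^4\le C(h/n)^2$. Hölder's inequality gives $E|Y_j|\ge c\sqrt{h/n}$. Changing one observation changes $\sum_j|Y_j|$ by at most $2/n$, so this sum has variance $O(1/n)$. Hence $g=\sum_j\mathrm{sign}(Y_j)B_j$ satisfies

$$
(P_n-P_0)g=\sum_j|Y_j|\ge c(nh)^{-1/2}\quad\text{whp}.
$$

Whp, each knot is within $\delta=\log^2n/n$ of an observation. Move the knots to these observations, and call the resulting signed sum of B-splines $\tilde g$. It lies in the span of the $\phi_j$, and $\|\tilde g\|_\infty\le1$. The divided-difference formula for B-splines gives $\|\tilde g\|_v\le Ch^{-m}$.

For $k\ge1$, the same formula gives $\|\tilde g-g\|_\infty\le C\delta/h$. For $k=0$, the two functions differ only within distance $\delta$ of the original knots. In both cases

$$
(P_n+P_0)|\tilde g-g|=O_P(\delta/h)=o_P\bigl((nh)^{-1/2}\bigr).
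$$

None of these events involves $M$. The lemma follows from

$$
\|\hat p_M-p_0\|_1\ge(\hat P_M-P_0)\tilde g\ge(P_n-P_0)\tilde g-\lambda_M\|\tilde g\|_v .\qquad\square
$$

### B.1 Proof of Theorem 3.1

Let $w=n^{-\theta}$, where $\theta$ is either $1/3$ or $(2k+2)/(8k+7)$, and let $I=[1-w,1]$. Then $P_0(I)\le3w^2$. Since $nw^2\to\infty$, we have $P_n(I)\le4w^2$ whp. Each $M$ falls in at least one of three cases.

*Case 1: $\lambda_M\le12w^{k+2}$.* Apply Lemma B.2 with $h=K(nw^{2k+4})^{1/(2k+1)}$. Then

$$
\lambda_Mh^{-m}\le12K^{-k-1/2}(nh)^{-1/2}.
$$

For a large constant $K$ we obtain $\|\hat p_M-p_0\|_1\ge c(nh)^{-1/2}$. For the first value of $\theta$, we have $h\asymp n^{-1/3}$ and this bound has order $w$. For the second, we have $h\asymp n^{-(2k+1)/(8k+7)}$ and it has order $w^{3/2}$.

*Case 2: $\lambda_M>12w^{k+2}$ and the fit has an active knot $t\in I$.* By Lemma B.1, $|(P_n-\hat P_M)(x-t)_+^k|=\lambda_M$. Since $0\le P_n(x-t)_+^k\le4w^{k+2}$, we must have $\hat P_M(x-t)_+^k\ge\lambda_M$. Thus $\hat P_M(I)\ge12w^2$, and

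$$
\int_I(\sqrt{\hat p_M}-\sqrt{p_0})^2\ge\Bigl(\sqrt{\hat P_M(I)}-\sqrt{P_0(I)}\Bigr)^2\ge3w^2 .
$$

*Case 3: the fit has no active knot in $I$.* On $0\le y\le1$, the function $\hat p_M(1-wy)/w$ is the exponential of a polynomial of degree at most $k$. Also $p_0(1-wy)/w\to6y$ uniformly. Lemma A.1 with $B=0$ gives $\int_I(\sqrt{\hat p_M}-\sqrt{p_0})^2\ge cw^2$.

In Cases 2 and 3 we also have $\int_I|\hat p_M-p_0|\ge cw^2$. The Hellinger and uniform errors are then at least $cw$, and the $L^2$ error is at least $cw^{3/2}$. The first value of $\theta$ proves the first two claims, and the second value proves the third. $\square$

## Appendix C. Hellinger Convergence Analysis

From now on $k\ge1$. Let $\varepsilon=\varepsilon_n$ satisfy $n^{-1+a}\le\varepsilon\le n^{-a}$ for some $a>0$, and set

$$
M_n=\sqrt\varepsilon\,(n\varepsilon)^m. \tag{C.1}
$$

The first lemma is a likelihood ratio inequality in the style of Wong and Shen (1995). It assumes nothing about $p_0$.

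**Lemma C.1 (Likelihood Ratio Bound).** Let $\mathcal F$ be a class of bounded functions with $\log N(t,\mathcal F)\le C(M_n/t)^{1/m}$ for $0<t\le1$. Then, whp, for all $f\in\mathcal F$,

$$
P_n\log(p_f/p_0)\le-\tfrac14H^2(p_f,p_0)+C\varepsilon .
$$

*Proof.* For any fixed density $p$, Markov's inequality applied to $\prod_i\sqrt{p(X_i)/p_0(X_i)}$ gives

$$
\Pr\{P_n\log(p/p_0)>-H^2(p,p_0)+x\}\le e^{-nx/2}. \tag{C.2}
$$

Take a $\sqrt\varepsilon$-net $\{f_j\}\subset\mathcal F$. By (C.1), it can be chosen with log-cardinality at most $Cn\varepsilon$. Write $p_j=p_{f_j}$ and $H_j=H(p_j,p_0)$. A union bound shows that, whp, $P_n\log(p_j/p_0)\le-H_j^2+C\varepsilon$ for all $j$.

Let $\mathcal G$ consist of the functions $g=\log(p_f/p_j)$ with $f\in\mathcal F$ and $\|f-f_j\|_\infty\le\sqrt\varepsilon$. The map $f\mapsto\log p_f$ is 2-Lipschitz in supremum norm. Hence $\|g\|_\infty\le2\sqrt\varepsilon$, and $\mathcal G$ satisfies the same entropy bound up to a constant. Dudley's inequality gives

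$$
E\sup_{g\in\mathcal G}(P_n-P_0)g\le Cn^{-1/2}\int_0^{2\sqrt\varepsilon}(M_n/t)^{1/(2m)}\,dt\le C\varepsilon .
$$

By bounded differences, the supremum has variance $O(\varepsilon/n)=o(\varepsilon^2)$. It is therefore at most $C\varepsilon$ whp.

Since $\int gp_j\le0$, we also have $P_0g\le\|g\|_\infty\|p_0-p_j\|_1\le4\sqrt\varepsilon H_j$. Adding the three bounds gives $P_n\log(p_f/p_0)\le-H_j^2/2+C\varepsilon$. Finally, $H^2(p_f,p_0)\le2H_j^2+C\varepsilon$. $\square$

### C.1 Moving the Knots to the Observations

For a deterministic $f\in C^m[0,1]$, which may depend on $n$, put

$$
q=e^f,\qquad \delta(t)=\frac{\log^2n}{nq(t)},\qquad W_t=[t-\delta(t),t+\delta(t)]\cap[0,1].
$$

We call $f$ *admissible* for $p_0$ if the following hold for large $n$.

- **(A1)** $\int\{p_0\log(p_0/q)-p_0+q\}+\int p_0\log^2(p_0/q)\le C\varepsilon$.
- **(A2)** $\|f\|_v\le CM_n$.
- **(A3)** Whenever $f^{(m)}(t)\ne0$, we have $\delta(t)\le1$ and $|f^{(m)}(t)|\le\delta(t)^{-m}$, and both $p_0$ and $q$ lie between $cq(t)$ and $Cq(t)$ on $W_t$.

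By Jensen's inequality, (A2) implies

$$
\int|f^{(m)}|^{1/m}\le CM_n^{1/m}. \tag{C.3}
$$

**Lemma C.2 (Knots at the Observations Suffice).** Assume (A1), (A3) and (C.3). Whp there is a spline $\tilde f$ of degree $k$, with knots at observations, such that

$$
\|\tilde f\|_v\le C\|f\|_v,\qquad P_n\log(p_{\tilde f}/p_0)\ge-C\varepsilon .
$$

*Proof.* Whp, every interval of $P_0$-mass at least $c\log^2n/n$ contains an observation. For each $t$ with $f^{(m)}(t)\ne0$, split $W_t$ into $2k+1$ equal parts. By (A3), each part contains an observation. Take the leftmost observation in every other part, obtaining $\tau_0,\dots,\tau_k$. Let $L_0(t),\dots,L_k(t)$ be the Lagrange basis polynomials for these nodes, evaluated at $t$. The nodes are $c\delta(t)$-separated, so $\sum_i|L_i(t)|\le C$.

In Taylor's formula

$$
f(x)=\sum_{i=0}^k\frac{f^{(i)}(0)}{i!}x^i+\frac1{k!}\int_0^1(x-t)_+^kf^{(m)}(t)\,dt ,
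$$

replace $(x-t)_+^k$ by $\sum_iL_i(t)(x-\tau_i)_+^k$. This defines $\tilde f$, and $\|\tilde f\|_v\le C\|f\|_v$.

If $x\notin W_t$, then $\tau\mapsto(x-\tau)_+^k$ is a polynomial of degree at most $k$ on $W_t$, so the replacement is exact. If $x\in W_t$, its error is at most $C\delta(t)^k$. Hence $|\tilde f-f|\le E_n$, where

$$
E_n(x)=C\int\delta(t)^k\,1\{x\in W_t\}\,|f^{(m)}(t)|\,dt
$$

is deterministic. For the $t$ that contribute, (A3) gives $\delta(t)\asymp\delta(x)$. The integrand is then at most $C/\delta(x)$ and is supported on $|t-x|\le C\delta(x)$, so $E_n\le C$.

Also, (A3) gives $\delta^k|f^{(m)}|\le|f^{(m)}|^{1/m}$. By Fubini's theorem, (C.3) and (C.1),

$$
\int(p_0+q)E_n\le\frac{C\log^2n}{n}\int|f^{(m)}|^{1/m}\le C\varepsilon^{1+1/(2m)}\log^2n=o(\varepsilon).
$$

Thus $P_nE_n\le\varepsilon$ whp, and $\int e^{\tilde f}\le\int q+\varepsilon$. By (A1) and Chebyshev's inequality, $|(P_n-P_0)\log(q/p_0)|\le\varepsilon$ whp. Using $\log y\le y-1$, we conclude that

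$$
P_n\log(p_{\tilde f}/p_0)\ge P_0\log(q/p_0)-\int q+1-3\varepsilon\ge-C\varepsilon .\qquad\square
$$

### C.2 Upper and Lower Bounds

**Proposition C.1.** Suppose that $p_0$ has an admissible $f$. There is a constant $B$ such that, whp,

$$
H^2(\hat p_{BM_n},p_0)\le C\varepsilon .
$$

If $p_0$ also lies between two positive constants on a fixed interval, then, whp,

$$
\inf_{M\ge2BM_n}H^2(\hat p_M,p_0)\ge c\varepsilon .
$$

*Proof.* By Lemma C.2 and (A2), $\Lambda(BM_n)\ge-C\varepsilon$ whp for some constant $B$. Apply Lemma C.1 to the ball of radius $2BM_n$, using (A.1). This proves the first claim and also gives $\Lambda(2BM_n)\le C\varepsilon$.

Lemma B.1 now gives $\lambda_M\le C\varepsilon/M_n$ for all $M\ge2BM_n$. Take $h=K/(n\varepsilon)$ in Lemma B.2. By (C.1), all these $M$ satisfy

$$
\|\hat p_M-p_0\|_1\ge\sqrt\varepsilon\,\bigl(cK^{-1/2}-CK^{-m}\bigr).
$$

A large constant $K$ proves the second claim. $\square$

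### C.3 Proof of Proposition 3.1

For part 1, let $\varepsilon=n^{-s/(s+1)}$. Take an $\varepsilon$-net $\{p_j\}\subset\Sigma(s,L)$ in supremum norm, with log-cardinality at most $C\varepsilon^{-1/s}=Cn\varepsilon$. Maximize the likelihood over the densities $(p_j+\varepsilon)/(1+\varepsilon)$. One of them is at least $p_0/(1+\varepsilon)$ everywhere, so the maximizer $\hat p$ satisfies $P_n\log(\hat p/p_0)\ge-\varepsilon$. A union bound in (C.2) gives $H^2(\hat p,p_0)\le C\varepsilon$ whp.

For part 2, let $\ell=n^{-1/(2s+1)}$ and $\varepsilon=\ell^{2s}$, so that $M_n=\ell^{s-m}\ge1$. Take $f=(\log p_0)_\ell$. The smoothing bounds (A.2) give conditions (A1) and (A2). Condition (A3) holds because $p_0\asymp q\asymp1$ and $\delta(t)=o(\ell)$. Proposition C.1 applies. $\square$

## Appendix D. Proofs for Zeros, Jumps and Poles

Let $p_0$ be as in Definition 2.1 and $\varepsilon$ as in Appendix C. Put $w_z=\varepsilon^{1/\alpha_z}$ and $D(x)=\mathrm{dist}(x,Z)$. Fix a smooth $\chi$ with values in $[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Within distance $2w_z$ of $z$, set

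$$
f=(1-\chi_z)\log p_0+\chi_z\,(\alpha_z-1)\log w_z,\qquad \chi_z(x)=\chi\bigl((x-z)/w_z\bigr).
$$

Set $f=\log p_0$ elsewhere. Then $f$ is constant within distance $w_z$ of $z$. The two functions being combined differ by $O(1)$ where $0<\chi_z<1$, so

$$
|f^{(j)}|\le CD^{-j}\qquad(1\le j\le m). \tag{D.1}
$$

After the substitution $x=z+w_zy$, the neighbourhood of $z$ contributes $O(w_z^{\alpha_z})=O(\varepsilon)$ to the integrals in (A1). Thus (A1) holds.

If $f^{(m)}(t)\ne0$ and $z$ is the nearest point of $Z$, then $q(t)D(t)\asymp D(t)^{\alpha_z}\ge\varepsilon$. Hence $\delta(t)=o(D(t))$ uniformly in such $t$. Together with (D.1), this gives (A3).

### D.1 Proof of Theorem 3.2

Take $\varepsilon=n^{-r}$. Then (C.1) reads $M_n=\varepsilon^{-k/\alpha}$. By (D.1), $\|f\|_v\le C\sum_zw_z^{-k}\le CM_n$, so $f$ is admissible. Proposition C.1 gives the upper bound, and the lower bound for $M\ge2BM_n$.

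Now let $M\le2BM_n$. Choose $z$ with $\alpha_z=\alpha$, and write $w=w_z$. Let $J=[-1,1]$, or the appropriate half of it if $z$ is an endpoint. On $J$, the function

$$
g(y)=\log\{w^{1-\alpha}\hat p_M(z+wy)\}
$$

has $\mathrm{TV}(g^{(k)})\le k!\,Mw^k\le2B\,k!$. Also, $w^{1-\alpha}p_0(z+wy)$ converges in $L^1(J)$ to $\varphi(y)=c_\pm|y|^{\alpha-1}$, with a positive constant on each side of zero. This profile has a zero, a pole or a jump at the origin. Lemma A.1 gives $H^2(\hat p_M,p_0)\ge cw^\alpha=c\varepsilon$ for large $n$. $\square$

### D.2 Proof of Proposition 3.2

Take $\varepsilon=n^{-(2k+2)/(2k+3)}\log^2n$, so that $M_n=(\log n)^{2k+3}$. Use the function $f$ constructed above, with $Z=\{0,1\}$. Since $w_z\ge1/n$, (D.1) gives

$$
\int|f^{(m)}|^{1/m}+\int\omega^k|f^{(m)}|\le C\log n .
$$

Hence Lemma C.2 applies. In its construction, $\omega\asymp\omega(t)$ on $W_t$, and only the $t$ with $1/2\in W_t$ affect derivatives at $1/2$. Therefore $\|\tilde f\|_\omega\le B\log n$ for a large constant $B$.

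Suppose that $g(1/2)=0$ and $\|g\|_\omega\le B\log n$. Integrating outwards from $1/2$ gives $|g^{(j)}|\le C\omega^{-j}\log n$ for $1\le j\le k$, and $|g|\le C\log^2n$. Split $[0,1]$ into $O(\log n)$ intervals, on each of which $\omega$ is comparable to the length of the interval. Rescale each to $[0,1]$ and apply (A.1), covering the additive constant separately. The log-covering number of this class at radius $t\le1$ is at most

$$
C\log n\,(\log^2n/t)^{1/m}\le C(M_n/t)^{1/m}.
$$

Lemmas C.1 and C.2 together give $H^2\le C\varepsilon$ whp. $\square$

## Appendix E. Proof of the Rate over Hölder Balls

### E.1 Logarithms of Nonnegative Hölder Functions

**Lemma E.1 (Admissible Majorants).** Let $0<s\le2+2/k$ and $\varepsilon=n^{-r}$, where $1/r=1+1/s+1/(2m)$. Every $p_0\in\Sigma(s,L)$ has an admissible $f$ with $e^f\ge p_0$ and $\int(e^f-p_0)\le C\varepsilon$. The constants depend only on $k,s,L$.

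Step 1 of the proof uses the positivity argument of Fefferman and Phong (1978). The summation in Step 2 is a discrete form of an idea of Colombini et al. (1983).

*Proof.* Put $\ell=\varepsilon^{1/s}$ and $w=\min(\ell,\sqrt\varepsilon)$. The assumptions give $s\le4$ and

$$
M_n=\ell^{-m},\qquad w^{-k}\le\ell^{-m},\qquad n\varepsilon\ell=\varepsilon^{-1/(2m)}. \tag{E.1}
$$

Let $u$ be $(p_0)_\ell$ plus a suitable constant multiple of $\varepsilon$, so that

$$
p_0+\varepsilon\le u\le p_0+C\varepsilon .
$$

By (A.2), $\|u\|_{C^s}\le C$ and $|u''|\le C\varepsilon/w^2$. Define

$$
R(x)=\max\Bigl\{\ell^{-1},\ \max_{1\le j<s}|u^{(j)}(x)/u(x)|^{1/j}\Bigr\}.
$$

Then $|u^{(j)}|\le CuR^j$ for $1\le j\le m$. For $x+t/R(x)\in[0,1]$, Taylor's theorem gives

$$
\Bigl|\frac{u(x+t/R(x))}{u(x)}-1-a_1t-\frac{a_2t^2}2-\frac{a_3t^3}6\Bigr|\le C_1\Bigl(\frac{|t|}{\ell R(x)}\Bigr)^s. \tag{E.2}
$$

Here $a_j=u^{(j)}(x)/\{u(x)R(x)^j\}$ for $j<s$, and $a_j=0$ otherwise. We always have $|a_j|\le1$, and $\max_j|a_j|=1$ when $R(x)>1/\ell$.

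**Step 1: a pointwise bound.** With $D(x)=\min(x,1-x)$, we claim that

$$
R\le C\Bigl(\ell^{-1}+D^{-1}+\sqrt{(u'')_+/u}\Bigr). \tag{E.3}
$$

Let $T$ be a large constant, and suppose that $R(x)\ge T/\ell$ and $R(x)\ge T/D(x)$. Since $u>0$, applying (E.2) at $\pm t$ gives

$$
|a_1t+a_3t^3/6|\le1+C_1+a_2t^2/2\qquad(|t|\le T).
$$

If $a_2\le T^{-2}$, this forces $|a_j|\le CT^{-j}$ for all three coefficients, with $C$ independent of $T$. That is impossible for large $T$. Hence $a_2>T^{-2}$, that is, $R^2<T^2u''/u$. This proves (E.3).

**Step 2: an integral bound.** We claim that

$$
\int_0^1\bigl((u'')_+/u\bigr)^{m/2}\le C\ell^{-m}. \tag{E.4}
$$

For $s\le2$, the integrand is at most $C\ell^{-m}$. Otherwise let $\gamma=s-2\in(0,2/k]$ and $G=\max(u'',\ell^\gamma)$. Start at $x_0=0$, and let $x_{i+1}$ be the first point after $x_i$ at which $G$ has doubled or halved. This gives finitely many points $x_0,\dots,x_N$. Put $x_{N+1}=1$ and $b_i=G(x_i)$. On $[x_i,x_{i+1}]$ we have $b_i/2\le G\le2b_i$.

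If $b_i\le4\ell^\gamma$, the integrand is at most $C\ell^{-m}$ on this interval. Call the other indices *large*. For a large index, $u''=G\ge b_i/2$ on the interval. Thus $u(x)\ge\varepsilon+b_i(x-y_i)^2/4$ there, where $y_i$ minimizes $u$ on the interval. Its contribution to (E.4) is at most

$$
\int_{\mathbb R}\Bigl(\frac{2b_i}{\varepsilon+b_iy^2/4}\Bigr)^{m/2}dy
= C\ell^{-k}\Bigl(\frac{b_i}{\ell^\gamma}\Bigr)^{k/2}\le C\ell^{-m}b_i^{1/\gamma}.
$$

The last inequality uses $k/2\le1/\gamma$.

It remains to bound $\sum b_i^{1/\gamma}$ over large indices. Each monotone run of $(b_i)$ is geometric. It therefore suffices to sum over $i=0$, $i=N$, and the large peaks, at which $b_{i-1}=b_{i+1}=b_i/2$. The first two terms are bounded.

At a large peak, $u''$ equals $b_i/2$ at $x_{i\pm1}$ and has an interior maximum of at least $b_i$ between them. At that maximum $u'''=0$. Since $\|u''\|_{C^\gamma}\le C$ and $\gamma\le2$, it follows that $b_i\le C(x_{i+1}-x_{i-1})^\gamma$. The peaks therefore contribute at most $C\sum_i(x_{i+1}-x_{i-1})\le C$. This proves (E.4).

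For any constant $K$ we have $\int\min(D^{-1},K/w)^m\le Cw^{-k}$, where $C$ depends on $K$. Combining this with (E.1), (E.3) and (E.4) gives

$$
\int_0^1\min(R,K/w)^m\le C\ell^{-m}. \tag{E.5}
$$

**Step 3: the intervals to be flattened.** Fix a large constant $K$. Call $x$ *bad* if at least one of the following holds:

- (a) $u(x)\le K\varepsilon$;
- (b) $u(x)>K\varepsilon$ and $u(x)/R(x)\le\varepsilon\ell$;
- (c) $R(x)\ge K/w$.

For a bad $x$, let its *level* $\eta$ be the smallest integer power of two that is at least $u(x)$. Let $A$ be the component of $\{y\in[0,1]:u(y)<2\eta\}$ that contains $x$. Since $u$ is positive and uniformly continuous, only finitely many pairs $(A,\eta)$ arise.

If two such intervals meet, the one with the higher level contains the other, and equal levels give equal intervals. Keep the pairs whose interval is not contained in one of higher level. The kept intervals are disjoint, and every bad $x$ lies in one whose level is at least $u(x)$. We claim that

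$$
\sum_{\text{kept}}\eta|A|\le C\varepsilon . \tag{E.6}
$$

Pairs arising from (a) have $\eta\le2K\varepsilon$, so they contribute at most $2K\varepsilon$.

In cases (b) and (c) we have $R(x)\ge K/\ell$, and $0<u<4u(x)$ on $A$. Suppose that $A$ extends a distance $T/R(x)$ to one side of $x$, where $T\le K$. The polynomial in (E.2) is then bounded by $4+C_1$ on $[0,T]$ or on $[-T,0]$. For a large constant $T$, this contradicts $\max_j|a_j|=1$. Hence, for large $K$,

$$
\eta|A|\le Cu(x)/R(x). \tag{E.7}
$$

Each pair arising from (b) thus contributes at most $C\varepsilon\ell$. To count these pairs, split $[0,1]$ into $\lceil1/\ell\rceil$ equal cells. On each cell, $u$ is within $C_2\varepsilon$ of a polynomial of degree at most three, where $C_2$ does not depend on $K$. Take $K>3C_2$, so that this error is below $\eta/3$. If $\bar A$ lies in the interior of a cell, then $u=2\eta$ at both ends of $A$, while $u\le\eta$ somewhere inside. The polynomial is then nonconstant and has a local minimum in $A$, which can happen for only one kept interval in that cell. Each cell endpoint lies in at most two of the sets $\bar A$. There are therefore $O(1/\ell)$ pairs from (b), and they contribute $O(\varepsilon)$.

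In case (c), the term $\ell^{-1}$ and the terms with $j\ge2$ in the definition of $R$ are at most $C/w$. For large $K$ we must therefore have $s>1$ and $R(x)=|u'(x)|/u(x)$. Move a distance $t/R(x)$ from $x$ in the direction in which $u$ decreases. As long as we remain in $[0,1]$, the value of $u$ is at most

$$
u(x)(1-t+Ct^2/K^2).
$$

For large $K$, this is at most $u(x)$ on $0\le t\le2$ and is negative at $t=2$. Hence $A$ contains an endpoint of $[0,1]$, and at most two kept pairs arise from (c). By (E.7), each contributes at most $C|u'(x)|/R(x)^2\le Cw^2\le C\varepsilon$. This proves (E.6).

**Step 4: the majorant.** Fix a smooth $\Psi$ with $\Psi=3/2$ on $[0,5/4]$, $\Psi(t)=t$ for $t\ge7/4$, and $t\le\Psi(t)\le2$ on $[0,2]$. Define $q=\eta\Psi(u/\eta)$ on each kept interval, and $q=u$ elsewhere. Then $f=\log q$ is smooth and is constant near every bad point.

We have $q\ge u\ge p_0$, and (E.6) gives $\int(q-p_0)\le C\varepsilon$. Both integrands in (A1) are at most $2(q-p_0)$ when $q\ge p_0$. Thus (A1) holds.

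The derivatives of $y\mapsto\log\Psi(e^y)$ of orders $1,\dots,m$ are bounded. The chain rule gives $|f^{(j)}|\le CR^j$ for $1\le j\le m$. These derivatives vanish wherever $R\ge K/w$. By (E.5) and (E.1),

$$
\|f\|_v\le Cw^{-k}+C\int\min(R,K/w)^m\le CM_n ,
$$

which is (A2).

Finally, suppose that $f^{(m)}(t)\ne0$. Then $t$ is not bad, so $u(t)>K\varepsilon$ and $u(t)/R(t)>\varepsilon\ell$. By (E.1),

$$
\delta(t)R(t)\le\frac{\log^2n}{n\varepsilon\ell}\to0 .
$$

For large $n$, this gives $\delta(t)\le1$ and $|f^{(m)}(t)|\le\delta(t)^{-m}$. By (E.2), $u=(1+o(1))u(t)$ on $W_t$. Since $u-C\varepsilon\le p_0\le u$ and $K$ is large, $p_0\asymp u(t)$ on $W_t$.

Suppose that $W_t$ meets a kept interval $A$ of level $\eta$. If $t\in A$, then $u(t)\ge\eta$, because $f$ is not locally constant at $t$. If $t\notin A$, then $W_t$ contains a point where $u=2\eta$, and again $u(t)\ge\eta$. In both cases $q\le2\eta\le2u(t)$ on $A$. Hence $q\asymp u(t)$ on $W_t$, and (A3) follows. $\square$

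### E.2 Proof of Theorem 3.3

First let $s\le2+2/k$, so that $r$ is the exponent in Lemma E.1. That lemma and Proposition C.1 prove part 1.

For part 2, fix a smooth density $\psi$ supported in $[0,1/2]$. Let $N=2\lceil\varepsilon^{-1/s}\rceil$ and

$$
p_{0,n}(x)=(1-N^{-s})\psi(x)+2N^{-s}\sin^2(\pi Nx).
$$

These densities have $C^s$ norm bounded by a constant depending only on $s$. They also lie between two positive constants on a fixed interval. Lemma E.1 and Proposition C.1 give the lower bound for $M\ge2BM_n$.

Let $M\le2BM_n$, so that $M\le CN^{k+1}$. Split $[1/2,1]$ into $N/2$ cells of length $1/N$. On at least half of them, the $k$-th derivative of $\log\hat p_M$ has variation at most $CN^k$. On such a cell $[j/N,(j+1)/N]$, consider

$$
g(y)=\log\{N^s\hat p_M((j+y)/N)\},\qquad0\le y\le1 .
$$

It satisfies $\mathrm{TV}(g^{(k)})\le C$, while $N^sp_{0,n}((j+y)/N)=2\sin^2(\pi y)$. By Lemma A.1, the cell contributes at least $cN^{-s-1}$ to the squared Hellinger distance. Summing gives $H^2(\hat p_M,p_{0,n})\ge cN^{-s}\ge c\varepsilon$.

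If $s>2+2/k$, then $r=2/3$. Part 1 follows from the inclusion $\Sigma(s,L)\subset\Sigma(2+2/k,CL)$, since the exponent at $2+2/k$ is also $2/3$. Part 2 follows from Theorem 3.1, because $6x(1-x)\in\Sigma(s,L)$ for $L\ge12$. $\square$
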